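\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Lc}{\boldsymbol{\mathcal{L}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hv}{\boldsymbol{h}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\Hm}{\mathbf{H}}

\title{One Crowded Cache Suffices: A Sharp Threshold for the Multiplicative Antenna Gain in Fading Shared-Cache Networks with Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
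We study coded caching over a fading broadcast channel in which a transmitter with $N_0$ antennas serves $K$ single-antenna users, each associated to one of $\Lambda$ shared caches. We assume uncoded cache placement that is oblivious of the association, at least as many files as users, perfect channel knowledge and high SNR. It was known that $N_0$ antennas divide the optimal worst-case delay by $N_0$ if \emph{every} occupied cache serves at least $N_0$ users. We find the exact condition. For continuous fading that is i.i.d.\ in time and mildly regular, such as Rayleigh fading, and for any normalized cache size $0<\gamma<1$, the delay is divided by $N_0$ if and only if \emph{one} cache serves at least $N_0$ users. For fixed $N_0$ and $K\geq\Lambda$, this determines the optimal delay for all but a fraction of the associations that is exponentially small in $\Lambda$. The scheme is an asymptotic form of interference alignment in which the signals are polynomials in the channel coefficients and the receivers differentiate what they hear.

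For the remaining associations with $K\geq N_0$ we do not find the exact delay in general. We show that it exceeds $1/N_0$ times the single-antenna delay by a positive amount that is at most $3N_0^2\gamma$. For dedicated caches, with $K\geq N_0\geq2$ and integer $K\gamma$, this excess equals $(1-\gamma)\min\{1,N_0\gamma\}$ to within universal constant factors.
\end{abstract}

\section{Introduction}

Caches and antennas both allow a transmitter to serve several users at once. A basic question about cache-aided wireless networks is how the two gains combine: whether they add, whether they multiply, and what the network must look like for them to multiply exactly.

\subsection{Coded Caching with Multiple Antennas}

Maddah-Ali and Niesen~\cite{MN14} showed that $K$ users, each caching a fraction $\gamma$ of a library, can be served over a shared link with delay $K(1-\gamma)/(1+K\gamma)$ when $K\gamma$ is an integer. This is optimal under uncoded placement if there are at least $K$ files~\cite{WTP16,YMA18}. With $N_0$ antennas and zero-forcing (ZF), the number of users served at a time, or sum degrees of freedom (DoF), grows from $1+K\gamma$ to $\min\{K,N_0+K\gamma\}$~\cite{SMK16,NMA17}. This additive gain is optimal among one-shot linear schemes with uncoded placement~\cite{LBE}.

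Interference alignment can do better over time-varying channels. The scheme of Hachem, Niesen and Diggavi~\cite{HND} achieves the delay
\begin{equation}\label{eq:hnd}
\frac{1}{N_0}\cdot\frac{K(1-\gamma)}{1+K\gamma}+\Big(1-\frac1{N_0}\Big)(1-\gamma),
\end{equation}
which they prove optimal to within a constant factor. Xu, Tao and Liu~\cite{XTL} combine alignment with ZF and improve on \eqref{eq:hnd} for large caches. In \eqref{eq:hnd} the gain is multiplicative, apart from an additive penalty of up to one file.

\subsection{Coded Caching with Shared Caches}

Parrinello, \"Unsal and Elia~\cite{PUE} considered networks in which the users share $\Lambda$ caches, with $\cL_r$ users at the $r$-th most populated cache. Under uncoded placement they found the optimal single-antenna delay $T_1(\Lc)$ for every profile $\Lc=(\cL_1,\dots,\cL_\Lambda)$. They also proved that the delay with $N_0$ antennas is at least $T_1(\Lc)/N_0$, and that this bound is attained if every occupied cache has at least $N_0$ users.

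That hypothesis is essential to their scheme, which, like~\cite{LE18}, sends $N_0$ ZF streams to the users of each cache that it serves. For uniform profiles with fewer users per cache, the later work~\cite{PEL20} obtains the additive DoF $N_0+K\gamma$. An exact $N_0$-fold reduction is also known in a different setting, where cache-aided users coexist with sufficiently many cache-less users~\cite{LEcacheless}. To our knowledge, it has remained open which profiles enjoy the full multiplicative gain.

\paragraph*{Current work}
We answer this question for fading channels, under the assumptions of Section~\ref{sec:model}. For $0<\gamma<1$, the optimal delay equals $T_1(\Lc)/N_0$ if and only if $\cL_1\geq N_0$. Thus the condition concerns the most populated cache rather than the least populated one. It holds even for the profile $(N_0,1,\dots,1)$, where all but $N_0$ users have a cache of their own, and where one-shot linear schemes can lose an arbitrarily large factor. When $\cL_1<N_0\leq K$, we prove that a penalty is unavoidable, but that for fixed $N_0$ it vanishes with $\gamma$, unlike the penalty in \eqref{eq:hnd}.

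Our main tool is Lemma~\ref{lem:emulate}. It shows that a fading channel can emulate, at no cost in DoF, a channel with additional user-specific links from one time slot to another. The use of monomials in the channel coefficients as signaling directions is due to Cadambe and Jafar~\cite{CJ08}. Using such directions to turn a network into a more convenient one is in the spirit of aligned neutralization and diagonalization~\cite{Gou12,SA14}. The step that we have not seen elsewhere is to create the additional links by differentiating with respect to the channel coefficients.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$, and we set $\binom nk=0$ unless $0\leq k\leq n$. Logarithms are in base $2$. The rows of a matrix $\Hm$ indexed by $\cS$ form the matrix $\Hm_{\cS}$.

\subsection{Paper Outline}
Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} contains the schemes and Section~\ref{sec:converse} the converse, each with an example. Section~\ref{sec:conclusions} concludes, and the remaining proof details are in the Appendix (Section~\ref{sec:appendix}).

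\section{System Model}\label{sec:model}

We use the wireless model of~\cite{PUE}, with the fading process made explicit. A transmitter with $N_0$ antennas holds $N\geq K$ independent files, each of $B$ uniform bits. There are $K$ single-antenna users and $\Lambda$ caches.

\paragraph{Cache placement phase}
Each cache stores at most $\gamma NB$ of the library bits, without coding. The placement does not depend on the association, the demands or the channel realizations.

\paragraph{User-to-cache association}
The users are then partitioned into sets $\cU_1,\dots,\cU_\Lambda$, some possibly empty. The users in $\cU_\lambda$ can read cache $\lambda$ for free. The \emph{profile} $\Lc$ lists the sizes of these sets in decreasing order. We call a cache \emph{crowded} if it has at least $N_0$ users.

\paragraph{Content delivery}
Each user requests one file, and the association and the demands become known to all. At channel use $\tau$, user $k$ receives
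\begin{equation}
y_k(\tau)=\hv_k(\tau)^T\xv(\tau)+w_k(\tau).
\end{equation}
The noises are independent $\mathcal{CN}(0,1)$, and the input has average power at most $P$. The $K\times N_0$ channel matrices $\Hm(\tau)$, with rows $\hv_k(\tau)^T$, are i.i.d.\ in $\tau$ and have a density. We assume that $\E\|\Hm\|^2<\infty$, and that $\E\log(1+\|\Hm_{\cS}^{-1}\|)<\infty$ for every set $\cS$ of $N_0$ users. Rayleigh fading satisfies these conditions. All nodes know the channel matrices. Our transmitter uses only the current one, while our converse allows it to know the future ones as well.

\paragraph{Performance measure}
A delay $T$ is achievable for $\Lc$ if, for every $\epsilon>0$ and all large $P$, there are schemes with $B\to\infty$ that serve every association with profile $\Lc$ and every demand, with vanishing error probability, in at most $(T+\epsilon)B/\log P$ channel uses. The infimum of achievable delays is $T^*(\Lc,N_0)$. The corresponding DoF is $K(1-\gamma)/T^*$. Delivery schemes may be nonlinear and may code across time.

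\section{Main Results}\label{sec:results}

All statements below refer to the model of Section~\ref{sec:model}. Let $t=\Lambda\gamma$. For integer $t$ and $r\in[\Lambda]$, define
\begin{equation}\label{eq:pr}
p_r=p_r(t)=\frac{\binom{\Lambda-r}{t}}{\binom{\Lambda}{t}}=\frac{\binom{\Lambda-t}{r}}{\binom{\Lambda}{r}},
\end{equation}
the probability that a random set of $t$ caches misses $r$ given caches. For other $t\in[0,\Lambda]$, define $p_r(t)$ by linear interpolation. Note that $p_1=1-\gamma$. By \cite[Theorem~1]{PUE}, the optimal single-antenna delay is
\begin{equation}
T_1(\Lc)=\sum_{r=1}^{\Lambda}\cL_r\,p_r .
\end{equation}

\subsection{The Threshold for the Multiplicative Gain}

\begin{theorem}\label{thm:main}
In the $N_0$-antenna fading broadcast channel with shared caches, uncoded placement, $N\geq K$ and $0<\gamma<1$,
\begin{equation}\label{eq:main}
T^*(\Lc,N_0)=\frac{T_1(\Lc)}{N_0}\qquad\text{if and only if}\qquad \cL_1\geq N_0 .
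\end{equation}
\end{theorem}

\emph{Proof.} The scheme is in Sections~\ref{sec:virtual}--\ref{sec:delay}. The converse, and with it the necessity of $\cL_1\geq N_0$, is in Section~\ref{sec:converse}.

\begin{corollary}\label{cor:most}
If $K\geq\Lambda\geq N_0$, then $T^*=T_1(\Lc)/N_0$ for all but a fraction $\exp\big(-\Lambda/(eN_0^{N_0})\big)$ of the $\Lambda^K$ user-to-cache associations.
\end{corollary}

The proof is in Section~\ref{app:cor}.

\subsection{Profiles without a Crowded Cache}

If $K<N_0$, then ZF serves all users at once and $T^*=1-\gamma$. For the other profiles we bound the \emph{penalty}
\[
\Delta=T^*(\Lc,N_0)-\frac{T_1(\Lc)}{N_0}.
\]
Number the users cache by cache, starting from the most populated one. Then user $k$ belongs to the cache of rank $c(k)=\min\{r:\cL_1+\dots+\cL_r\geq k\}$.

\begin{theorem}\label{thm:rest}
In the setting of Theorem~\ref{thm:main}, if $\cL_1<N_0\leq K$, then
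\begin{equation}\label{eq:rest}
0<\frac1{N_0}\sum_{k=1}^{N_0}\big(p_1-p_{c(k)}\big)\;\leq\;\Delta\;\leq\;\min\Big\{\Big(1-\frac{\cL_1}{N_0}\Big)(1-\gamma),\;3N_0\cL_1\gamma\Big\}.
\end{equation}
\end{theorem}

\emph{Proof.} The lower bound is proved in Section~\ref{sec:converse}. The first upper bound is proved in Section~\ref{sec:delay}, and the second in Sections~\ref{sec:three} and~\ref{app:rounds}.

\begin{corollary}\label{cor:dedicated}
For dedicated caches, that is $\Lambda=K$ and $\Lc=(1,\dots,1)$, with $K\geq N_0\geq2$ and integer $K\gamma$,
\begin{equation}
T^*=\frac{K(1-\gamma)}{N_0(1+K\gamma)}+\theta\,(1-\gamma)\min\{1,N_0\gamma\}\qquad\text{for some }\theta\in\big[\tfrac18,6\big].
\end{equation}
\end{corollary}

The proof is in Section~\ref{app:cor}.

\subsection{Interpretation of Results}

\subsubsection{The gain does not require many users per cache}
For the profile $(N_0,1,\dots,1)$ and integer $t$, Theorem~\ref{thm:main} gives the optimal DoF
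\[
N_0(1+t)\,\frac{K}{K+(N_0-1)t},
\]
which tends to $N_0(1+t)$ as $\Lambda$ grows. One-shot linear schemes cannot approach this in general. By \cite[Corollary~1]{LBE}, their delay is at least $(K-s)/(N_0+s)$ with $s=\lceil K\gamma\rceil$, even if each user is given its own cache. So their DoF is asymptotically at most $N_0+t+1$. For $N_0=4$, $\Lambda=100$ and $\gamma=0.05$, the optimal DoF is about $20.9$, while one-shot linear schemes give at most $10.1$.

\subsubsection{The price of dedicated caches is of second order}
For dedicated caches, the first upper bound in \eqref{eq:rest} reproduces \eqref{eq:hnd}. When $1\leq K\gamma\leq K/N_0$, that delay exceeds $T_1/N_0$ by a \emph{relative} amount of order $N_0\gamma$. Corollary~\ref{cor:dedicated} shows that the true relative excess is of order $(N_0\gamma)^2$.

\subsubsection{Scope}
Like other asymptotic alignment schemes, ours need very long blocks, a time-varying channel and global channel knowledge at the receivers. We make no claim about static or wired networks, finite SNR, or coded placement.

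\section{Coded Caching Scheme}\label{sec:scheme}

It suffices to treat $t\in\{0,\dots,\Lambda-1\}$. The case $t=\Lambda$ is trivial, and the other values follow by memory sharing. We always use the placement of~\cite{MN14}: each file is split into equal subfiles indexed by the $t$-sets $\cT\subseteq[\Lambda]$, and cache $\lambda$ stores those with $\lambda\in\cT$. We write $W_{k,\cT}$ for subfile $\cT$ of the file requested by user $k$. After relabeling the caches, $|\cU_\lambda|=\cL_\lambda$.

\subsection{A Virtual Channel}\label{sec:virtual}

Regard the $\kappa=KN_0$ channel coefficients $h_{k,i}$ as indeterminates, and let $\F$ be the field of complex rational functions in them. We call the coordinates of $\F^J$ \emph{slots}. A family of $J\times J$ matrices $D_{k,i}$ over $\F$, for $k\in[K]$ and $i\in[N_0]$, is \emph{admissible} if the $\mathbb{C}$-linear operator
\begin{equation}
\cD=\sum_{k,i}D_{k,i}\,\frac{\partial}{\partial h_{k,i}}
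\end{equation}
on $\F^J$ is nilpotent and commutes with every $D_{k,i}$. Here the derivatives act entrywise. In the corresponding \emph{virtual channel}, antenna $i$ sends $X_i\in\F^J$ and user $k$ receives
\begin{equation}\label{eq:virtual}
Y_k=\sum_{i=1}^{N_0}\big(h_{k,i}I+D_{k,i}\big)X_i .
\end{equation}
In each slot, user $k$ therefore hears its ordinary channel output, plus a \emph{leak} from other slots that we are free to design.

A \emph{virtual scheme} represents each $W_{k,\cT}$ by a vector in $\F^v$ and forms the $X_i$ as $\F$-linear functions of these vectors. Each user $k\in\cU_\lambda$ that it serves must be able to compute its $W_{k,\cT}$, $\F$-linearly, from $Y_k$ and the $W_{k',\cT'}$ with $\lambda\in\cT'$. The $W_{k,\cT}$ are treated as independent variables, so repeated demands are covered as well.

\begin{lemma}\label{lem:emulate}
The users served by a virtual scheme with $J$ slots, over an admissible virtual channel, can be served over the fading channel with delay $J/\big(v\binom{\Lambda}{t}\big)$.
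\end{lemma}

\begin{proof}
By the product rule, $\cD h_{k,i}=h_{k,i}\cD+D_{k,i}$ as operators. Since $D_{k,i}$ commutes with $\cD$, induction gives $\cD^ah_{k,i}=h_{k,i}\cD^a+aD_{k,i}\cD^{a-1}$ for $a\geq1$. The series $e^{\pm\cD}$ are finite, and therefore
\begin{equation}\label{eq:taylor}
e^{\cD}h_{k,i}=(h_{k,i}I+D_{k,i})\,e^{\cD}.
\end{equation}
Put $\tilde X_i=e^{-\cD}X_i$ and $\tilde Y_k=\sum_ih_{k,i}\tilde X_i$. By \eqref{eq:taylor}, $Y_k=e^{\cD}\tilde Y_k$. So it suffices to convey $\tilde Y_k$, which involves no leak, to user $k$.

Let every entry of every $W_{k,\cT}$ be a polynomial of total degree at most $m$. Its $\omega_m=\binom{m+\kappa}{\kappa}$ coefficients are the data symbols. Each $\tilde X_i$ is obtained from these polynomials by a fixed differential operator with rational coefficients. Hence there are a nonzero polynomial $q$ and an integer $m_0\geq1$, both independent of $m$, such that the entries of $q\tilde X_i$ are polynomials of degree less than $m+m_0$. The entries of $q\tilde Y_k$ then have degree at most $m+m_0$.

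Give each slot $\omega_{m+m_0}$ channel uses. In such a channel use $\tau$, antenna $i$ sends the corresponding entry of $q\tilde X_i$, evaluated at $\Hm(\tau)$. Apart from noise, user $k$ receives the same entry of $q\tilde Y_k$, evaluated at $\Hm(\tau)$.

The matrix of all monomials of degree at most $m+m_0$, evaluated at these $\omega_{m+m_0}$ points, is invertible almost surely. Indeed, its determinant is a nonzero polynomial in the points, and the points have a joint density. In the absence of noise, user $k$ can thus interpolate $q\tilde Y_k$, divide by $q$, apply $e^{\cD}$ and decode.

This delivers files of $v\binom\Lambda t\omega_m$ symbols in a \emph{block} of $J\omega_{m+m_0}$ channel uses, and $\omega_{m+m_0}/\omega_m\to1$ as $m\to\infty$. Section~\ref{app:noise} shows that noise and the power constraint cost no DoF.
\end{proof}

\subsection{Description of the General Scheme}\label{sec:general}

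We now construct a virtual scheme with $v=N_0$ for an arbitrary profile. The entries $W_{k,\cT,j}$, $j\in[N_0]$, of a subfile are its \emph{mini-files}. Define
\[
\ell_1=\max\{\cL_1,N_0\},\qquad \ell_\lambda=\cL_\lambda\quad(\lambda\geq2).
\]
Each set $\cQ\subseteq[\Lambda]$ of size $t+1$ receives $\ell_{\cQ}=\ell_{\min\cQ}$ slots, denoted $(\cQ,1),\dots,(\cQ,\ell_\cQ)$. We call $\cQ$ \emph{direct} if $\ell_\cQ\geq N_0$, and \emph{packed} otherwise.

A packed set has fewer slots than the number of mini-files that each of its users needs. These users will be served through leaks into slots of cache $1$ in which they are otherwise idle.

\subsubsection{The ZF vectors}
For each cache $\lambda$ and each $t$-set $\cT\not\ni\lambda$, we define vectors $\zv_{\lambda,\cT,j}\in\F^{N_0}$ that depend only on the $W_{k,\cT}$ with $k\in\cU_\lambda$.
\begin{itemize}
\item If $\lambda$ is crowded, we use the schedule of~\cite{PUE}. Write out the list $\cU_\lambda$ a total of $N_0$ times, and cut the result into $\cL_\lambda$ consecutive groups of $N_0$ distinct users. For $j\in[\cL_\lambda]$, choose $\zv_{\lambda,\cT,j}$ so that, for each user $k$ in group $j$, the product $\hv_k^T\zv_{\lambda,\cT,j}$ is the next mini-file of $W_{k,\cT}$. Each user lies in $N_0$ groups, so all its mini-files occur.
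\item If $\lambda$ is not crowded, then for $j\in[N_0]$ let $\zv_{\lambda,\cT,j}$ be the unique vector that is \emph{supported on the first $\cL_\lambda$ antennas} and satisfies
\begin{equation}\label{eq:zf}
\hv_k^T\zv_{\lambda,\cT,j}=W_{k,\cT,j}\qquad\text{for all }k\in\cU_\lambda .
\end{equation}
\end{itemize}
For all larger $j$, set $\zv_{\lambda,\cT,j}=\boldsymbol0$. These vectors exist because every square submatrix of $(h_{k,i})$ is invertible over $\F$.

For a cache $\lambda$ that is not crowded and any $\zv\in\F^{N_0}$, we similarly let $\Pi_\lambda\zv$ be the vector supported on the first $\cL_\lambda$ antennas such that $\hv_k^T\Pi_\lambda\zv=\hv_k^T\zv$ for all $k\in\cU_\lambda$.

\subsubsection{Transmission for direct sets}
In slot $(\cQ,j)$ of a direct set, the antennas send
\begin{equation}\label{eq:direct}
\xv_{\cQ,j}=\sum_{\lambda\in\cQ}\zv_{\lambda,\cQ\setminus\{\lambda\},j}.
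\end{equation}
Since $\ell_\cQ\geq\max\{N_0,\cL_\lambda\}$ for every $\lambda\in\cQ$, every vector that carries a mini-file of these subfiles is sent.

\subsubsection{Transmission for packed sets}
Let $\cQ$ be packed. Then $1\notin\cQ$, and each cache in $\cQ$ has at most $\ell_\cQ<N_0$ users. For $\lambda\in\cQ$, the set
\[
\cQ^\lambda=(\cQ\setminus\{\lambda\})\cup\{1\}
\]
is direct. For $j\in[N_0]$, define
\begin{align}
\hat\xv_{\cQ,\lambda,j}&=\Pi_\lambda\zv_{1,\cQ\setminus\{\lambda\},j}+\sum_{\nu\in\cQ\setminus\{\lambda\}}\zv_{\nu,\cQ^\lambda\setminus\{\nu\},j},\label{eq:xhat}\\
\uv_{\cQ,j}&=\sum_{\lambda\in\cQ}\big(\zv_{\lambda,\cQ\setminus\{\lambda\},j}-\hat\xv_{\cQ,\lambda,j}\big).\label{eq:u}
\end{align}
Comparing \eqref{eq:xhat} with \eqref{eq:direct}, we see that
\begin{equation}\label{eq:same}
\hv_k^T\hat\xv_{\cQ,\lambda,j}=\hv_k^T\xv_{\cQ^\lambda,j}\qquad\text{for all }k\in\cU_\lambda .
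\end{equation}

Every term in \eqref{eq:xhat} and \eqref{eq:u} is supported on the first $\ell_\cQ$ coordinates. The $N_0$ vectors $\uv_{\cQ,j}$ therefore fit into the $\ell_\cQ$ slots of $\cQ$ if we exchange the roles of slots and antennas. In slot $(\cQ,b)$, antenna $j$ sends the $b$-th coordinate of $\uv_{\cQ,j}$.

\subsubsection{The leaks}
Let $k\in\cU_\lambda$ and $j\in[N_0]$. For each packed set $\cQ\ni\lambda$ and each $b\in[\ell_\cQ]$, the matrix $D_{k,j}$ maps the unit vector of slot $(\cQ,b)$ to $h_{k,b}$ times the unit vector of slot $(\cQ^\lambda,j)$. It maps all other unit vectors to zero.

Each $D_{k,j}$ vanishes on vectors supported on direct slots, and has its range among such vectors. Differentiation preserves this support, so $\cD$ has the same two properties. Any product of two of these operators is thus zero, and the family is admissible.

\subsubsection{Decoding}
Fix a user $k\in\cU_\lambda$ and a set $\cQ\ni\lambda$. The user needs $W_{k,\cQ\setminus\{\lambda\}}$.

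Suppose first that $\cQ$ is direct. The leaks of user $k$ end only in slots whose sets do not contain $\lambda$, so in slot $(\cQ,j)$ it receives $\hv_k^T\xv_{\cQ,j}$. The terms of \eqref{eq:direct} for caches other than $\lambda$ involve only subfiles whose index contains $\lambda$. The user removes them and obtains its mini-files.

Suppose next that $\cQ$ is packed. The map $\cQ\mapsto\cQ^\lambda$ is injective on the packed sets that contain $\lambda$. Hence in slot $(\cQ^\lambda,j)$ the user receives
\begin{equation}\label{eq:decode}
\hv_k^T\xv_{\cQ^\lambda,j}+\hv_k^T\uv_{\cQ,j}
=W_{k,\cQ\setminus\{\lambda\},j}+\sum_{\mu\in\cQ\setminus\{\lambda\}}\hv_k^T\big(\zv_{\mu,\cQ\setminus\{\mu\},j}-\hat\xv_{\cQ,\mu,j}\big),
\end{equation}
where we used \eqref{eq:zf}, \eqref{eq:u} and \eqref{eq:same}.

Fix $\mu\in\cQ\setminus\{\lambda\}$. The vector $\zv_{\mu,\cQ\setminus\{\mu\},j}$ can be computed from cache $\lambda$. So can every term of $\hat\xv_{\cQ,\mu,j}$ except one, namely $\zv_{\lambda,\cQ^\mu\setminus\{\lambda\},j}$. By \eqref{eq:zf}, that term contributes
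\[
\hv_k^T\zv_{\lambda,\cQ^\mu\setminus\{\lambda\},j}=W_{k,\cQ^\mu\setminus\{\lambda\},j},
\]
which the user has already decoded, because $\cQ^\mu$ is a direct set containing $\lambda$. The user can therefore remove the whole sum in \eqref{eq:decode}.

\subsection{Calculation of Delay}\label{sec:delay}

There are $\binom{\Lambda-r}{t}$ sets $\cQ$ with $\min\cQ=r$, so $J=\sum_r\ell_r\binom{\Lambda-r}{t}$. Lemma~\ref{lem:emulate} gives
\begin{equation}\label{eq:ach}
T^*(\Lc,N_0)\leq\frac1{N_0}\sum_{r=1}^\Lambda\ell_rp_r=\frac{T_1(\Lc)}{N_0}+\Big(1-\frac{\cL_1}{N_0}\Big)^+(1-\gamma).
\end{equation}
Both $T_1(\Lc)$ and $1-\gamma$ are linear between consecutive integer values of $t$, so memory sharing extends \eqref{eq:ach} to all $\gamma$. This proves the achievability in Theorem~\ref{thm:main} and the first upper bound in Theorem~\ref{thm:rest}. \qed

\subsection{Scheme Example: $\Lambda=4$, $N_0=2$, $t=1$ and $\Lc=(2,1,1,1)$}

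Let users $a$ and $b$ share cache $1$, and let user $\lambda$ be alone at cache $\lambda$ for $\lambda=2,3,4$. Each file consists of $8$ mini-files. Each direct set $\{1,\lambda\}$ has two slots, which carry
\[
\xv_{\{1,\lambda\},j}=\Hm_{\{a,b\}}^{-1}\begin{bmatrix}W_{a,\lambda,j}\\W_{b,\lambda,j}\end{bmatrix}+\begin{bmatrix}W_{\lambda,1,j}/h_{\lambda,1}\\0\end{bmatrix},\qquad j=1,2.
\]
These six slots serve $a$ and $b$ completely, and they give $W_{\lambda,1}$ to user $\lambda$.

The packed sets $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$ have one slot each. In the slot of $\{2,3\}$, antenna $j$ sends
\[
u_j=\frac{W_{2,3,j}-\hv_2^T\xv_{\{1,3\},j}}{h_{2,1}}+\frac{W_{3,2,j}-\hv_3^T\xv_{\{1,2\},j}}{h_{3,1}}.
\]
User $2$ hears only $h_{2,1}u_1+h_{2,2}u_2$ there, although it needs two mini-files. Applying $h_{2,1}\,\partial/\partial h_{2,j}$ to this function yields $h_{2,1}u_j$, plus a term containing the derivatives of $(u_1,u_2)$. The transmitter cancels that term in advance in slot $(\{1,3\},j)$. This is the role of $e^{-\cD}=I-\cD$, while every user applies $e^{\cD}=I+\cD$. In that slot, user $2$ is left with
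\[
\hv_2^T\xv_{\{1,3\},j}+h_{2,1}u_j=W_{2,3,j}+\frac{h_{2,1}}{h_{3,1}}\big(W_{3,2,j}-\hv_3^T\xv_{\{1,2\},j}\big).
\]
It knows the last term from its cache and from $W_{2,1,j}$. The delay is $9/8$, which is half of $T_1(\Lc)=9/4$.

\subsection{A Second Scheme for Profiles without a Crowded Cache}\label{sec:three}

When $\cL_1<N_0$, the slots of cache $1$ in the preceding scheme are not fully used. We now fill the slots that receive leaks with additional data, and we resolve this data through a second level of leaks. To make the two levels commute, we index the slots by one digit per cache, a device familiar from the placement of~\cite{Yan17}.

\begin{lemma}\label{lem:three}
Consider $a$ users, numbered so that user $l$ is at cache $l$ for $l\in[a]$, together with a set $\cE$ of further users at arbitrary caches. Suppose that $|\cE|<N_0\leq a+|\cE|$. Then all these users can be served with delay
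\begin{equation}\label{eq:three}
1+\frac{N_0t}{\Lambda-t+1}+\frac1{N_0}\sum_{r=N_0-|\cE|+1}^{a}p_r .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cS=[N_0-|\cE|]\subseteq[a]$ and $v=N_0^{\Lambda-t}$.

\emph{Slots and leaks.} A slot is a pair $(\cQ,\sigma)$, where $\sigma$ is a map from $[\Lambda]\setminus\cQ$ to $[N_0]$. The set $\cQ$ ranges over all sets of size $t-1$, all sets of size $t$, and those sets of size $t+1$ that meet $[a]$ and avoid $\cS$. Dividing the three slot counts by $v\binom\Lambda t$ gives the second, first and third terms of \eqref{eq:three}, respectively.

Let $l\in[a]$. If $l\in\cQ$ and $|\cQ|\geq t$, then $D_{l,i}$ maps slot $(\cQ,\sigma)$ to slot $(\cQ\setminus\{l\},\sigma')$, where $\sigma'$ extends $\sigma$ by $\sigma'(l)=i$. It maps the other slots to zero. For all other users, $D_{k,i}=0$.

These matrices are constant and they decrease $|\cQ|$. They also commute. Indeed, $D_{l,i}D_{l,i'}=0$, while for $l\neq l'$ the product $D_{l,i}D_{l',i'}$ removes $l$ and $l'$ from $\cQ$ and records $i$ and $i'$ in their respective digits, whatever the order. The family is therefore admissible.

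\emph{What the users receive.} Let $x_\cQ$ denote the array of all symbols sent in the slots of $\cQ$, indexed by antenna and by $\sigma$. We set $x_\cQ=0$ if $|\cQ|=t-1$, and also if $|\cQ|=t+1$ and $\cQ$ has no slots. For a $t$-set $\cT$, let $g_{k,\cT}\in\F^v$ list the ordinary outputs of user $k$ in the slots of $\cT$, without the leak.

If $|\cQ|=t+1$, then $x_\cQ$ has $v$ entries. For $l\in\cQ\cap[a]$, let $G_{l,\cQ}$ be the vector $g_{l,\cQ\setminus\{l\}}$ rearranged in the shape of $x_\cQ$, with the digit $\sigma(l)$ read as the antenna index. By \eqref{eq:virtual}:
\begin{enumerate}
\item[(i)] a user $k\in\cE$ receives $g_{k,\cT}$ for every $t$-set $\cT$;
\item[(ii)] a user $l\in[a]$ receives all of $x_\cT$ for every $t$-set $\cT\ni l$, in the slots of $\cT\setminus\{l\}$;
\item[(iii)] a user $l\in[a]$ receives $x_\cQ+G_{l,\cQ}$ for every $(t+1)$-set $\cQ\ni l$, in the slots of $\cQ\setminus\{l\}$.
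\end{enumerate}

We will choose the inputs so that $g_{k,\cT}=W_{k,\cT}$ for $k\in\cE$, and so that
\begin{equation}\label{eq:target}
x_\cQ+\sum_{l\in\cQ\cap[a]}G_{l,\cQ}=V_\cQ,\qquad\text{where }V_\cQ=\sum_{l\in\cQ\cap[a]}W_{l,\cQ\setminus\{l\}},
\end{equation}
for every $(t+1)$-set $\cQ$ that meets $[a]$. This suffices. The users in $\cE$ decode by (i). By (ii), a user $l\in\cQ\cap[a]$ knows $G_{l',\cQ}$ for all $l'\neq l$. By (iii) it then knows $V_\cQ$, and its cache yields $W_{l,\cQ\setminus\{l\}}$.

\emph{Choice of the inputs.} The matrix $\Hm_{\cS\cup\cE}$ is invertible over $\F$. For each $t$-set $\cT$ we may therefore prescribe $g_{k,\cT}$ freely for $k\in\cS\cup\cE$, and this determines $x_\cT$. For $k\in\cE$ we prescribe $W_{k,\cT}$. For $s\in\cS$ we prescribe zero, unless $s$ is smaller than every element of $\cT$. In that case we put $\cQ=\cT\cup\{s\}$ and prescribe
\begin{equation}\label{eq:recursion}
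G_{s,\cQ}=V_\cQ-\sum_{l\in(\cQ\cap[a])\setminus\cS}G_{l,\cQ}.
\end{equation}
The right side involves only arrays $x_{\cT'}$ with $|\cT'\cap\cS|=|\cT\cap\cS|+1$. So all the $x_\cT$ are well defined, by downward induction on $|\cT\cap\cS|$.

Suppose that $\cQ$ meets $\cS$. Then $s=\min\cQ$ lies in $\cS$ and $x_\cQ=0$. For every other $l\in\cQ\cap\cS$ we have $G_{l,\cQ}=0$, since $\cQ\setminus\{l\}$ contains $s<l$. Thus \eqref{eq:target} reduces to \eqref{eq:recursion}. If $\cQ$ meets $[a]$ and avoids $\cS$, then it has slots, and we use \eqref{eq:target} to define $x_\cQ$. Lemma~\ref{lem:emulate} completes the proof.
\end{proof}

Section~\ref{app:rounds} deduces the second upper bound in Theorem~\ref{thm:rest} from this lemma.

\section{Information Theoretic Converse}\label{sec:converse}

We prove that, for every profile with $K\geq N_0$,
\begin{equation}\label{eq:converse}
T^*(\Lc,N_0)\geq p_1+\frac1{N_0}\sum_{k=N_0+1}^{K}p_{c(k)}.
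\end{equation}
The bound of~\cite{PUE} uses the fact that the transmitter has $N_0$ antennas. We also use the fact that each of the first $N_0$ users has only one. The observation that $N_0$ outputs determine the others, up to noise, is standard~\cite{CJ09,STS}. The averaging step follows~\cite{WTP16,YMA18,PUE}.

\paragraph*{Bounding the delay for one association and one demand}
Consider a scheme with $n$ channel uses and error probability at most $P_e$. Fix an association with profile $\Lc$, number the users as in Section~\ref{sec:results}, and fix distinct demands. Let $\cS=[N_0]$. Write $Z_k$ for the cache content available to user $k$, $y_k^n$ for its outputs, and $H$ for the sequence of channel matrices. Define sets of library bits as follows.
\begin{itemize}
\item For $k\leq N_0$, the set $A_k$ consists of the bits requested by user $k$ that are not in $Z_k$.
\item For $k>N_0$, the set $A_k$ consists of the bits requested by user $k$ that are in none of $Z_1,\dots,Z_k$.
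\end{itemize}
Let $A=(A_{N_0+1},\dots,A_K)$, and let $R$ be the rest of the library. Then $R$ contains $Z_k$ and $A_k$ for every $k\leq N_0$.

Below, $\delta$ stands for terms that are $O(n+1+P_eB)$, with constants that do not depend on $P$, $B$ or the scheme. The power constraint, the inequality $1+ab\leq(1+a)(1+b)$ and Jensen's inequality give
\[
h(y_k^n\mid H)\leq n\big(\log(1+P)+\E\log(1+\|\hv_k\|^2)+\log\pi e\big).
\]
For $k\leq N_0$ and $P\geq 1$, Fano's inequality therefore yields
\begin{align}
|A_k|&\leq h(y_k^n\mid Z_k,H)-h(y_k^n\mid Z_k,A_k,H)+\delta\nonumber\\
&\leq n\log P-h(y_k^n\mid R,H)+\delta .\label{eq:single}
\end{align}
Summing over $k\in\cS$ and using subadditivity of entropy, we get
\begin{equation}\label{eq:first}
\sum_{k\leq N_0}|A_k|\leq N_0\,n\log P-h(y_\cS^n\mid R,H)+\delta .
\end{equation}

For $k>N_0$, the cache $Z_k$ contains no bit of $A_k,\dots,A_K$. A receiver that knows $R$, $H$ and all the outputs can thus decode $A_{N_0+1},\dots,A_K$ in this order. The noise has differential entropy $O(n)$, so
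\[
\sum_{k>N_0}|A_k|\leq h(y_\cS^n\mid R,H)+\sum_{k>N_0}h(y_k^n\mid y_\cS^n,H)+\delta .
\]
In each channel use,
\[
y_k-\hv_k^T\Hm_\cS^{-1}y_\cS=w_k-\hv_k^T\Hm_\cS^{-1}w_\cS .
\]
Hence $h(y_k^n\mid y_\cS^n,H)\leq n\,\E\log\big(\pi e(1+\|\hv_k^T\Hm_\cS^{-1}\|^2)\big)$, which is $O(n)$ by our assumptions on the fading. Adding the resulting bound to \eqref{eq:first} gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^K|A_k|\leq N_0\,n\log P+\delta .
\end{equation}

\paragraph*{Averaging over associations and demands}
Keep the groups of users fixed. Assign them to the caches by a uniformly random permutation, and draw distinct demands uniformly and independently of that permutation. A bit stored in exactly $i$ caches belongs to $A_k$ with probability $p_1(i)/N$ if $k\leq N_0$. It does so with probability $p_{c(k)}(i)/N$ if $k>N_0$, because users $1,\dots,k$ occupy exactly $c(k)$ caches.

Let $\alpha_i$ be the fraction of the library that is stored in exactly $i$ caches. The expected left side of \eqref{eq:sum} is $B\sum_i\alpha_if(i)$, where
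\[
f(i)=N_0\,p_1(i)+\sum_{k>N_0}p_{c(k)}(i).
\]
By \eqref{eq:pr}, $p_r(i)-p_r(i+1)=\binom{\Lambda-i-1}{r-1}/\binom\Lambda r$, which is nonnegative and nonincreasing in $i$. So the interpolated function $f$ is convex and nonincreasing. The cache constraint gives $\sum_ii\alpha_i\leq\Lambda\gamma$, and Jensen's inequality gives $\sum_i\alpha_if(i)\geq f(\Lambda\gamma)$. Dividing \eqref{eq:sum} by $N_0B$, and letting $B\to\infty$ and then $P\to\infty$, proves \eqref{eq:converse}.

\paragraph*{Consequences}
Since $T_1(\Lc)=\sum_kp_{c(k)}$, the bound \eqref{eq:converse} says that
\[
\Delta\geq\frac1{N_0}\sum_{k\leq N_0}\big(p_1-p_{c(k)}\big)\geq0 .
\]
If $\cL_1\geq N_0$, this matches \eqref{eq:ach}.

If $\cL_1<N_0\leq K$, then $c(N_0)\geq2$, and so $\Delta\geq(p_1-p_2)/N_0$. At integer points, $p_1-p_2=t(\Lambda-t)/(\Lambda(\Lambda-1))$. Its linear interpolation is positive for $0<\gamma<1$.

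If $K<N_0$, the single-user bound $|A_1|\leq n\log P+\delta$, averaged in the same way, gives $T^*\geq1-\gamma$. This exceeds $T_1(\Lc)/N_0$, because $T_1(\Lc)\leq K(1-\gamma)$.

This completes the proof of Theorem~\ref{thm:main} and of the lower bound in Theorem~\ref{thm:rest}. \qed

\subsection{Example for $K=\Lambda=4$, $N_0=2$, $t=1$ and $\Lc=(1,1,1,1)$}
Here $(p_1,p_2,p_3,p_4)=(\frac34,\frac12,\frac14,0)$, so $T_1(\Lc)/N_0=\frac34$. The bound \eqref{eq:converse} gives $\frac34+\frac18=\frac78$. More generally, for dedicated caches with $K\gamma=K-N_0-1$, it gives
\[
1-\gamma+\frac{1}{N_0\binom{K}{K\gamma}}.
\]
This is the delay achieved in \cite[Section~III-B]{XTL}, which is therefore optimal under uncoded placement.

\section{Conclusions}\label{sec:conclusions}

For fading channels with uncoded placement and $N\geq K$, we have identified the profiles for which $N_0$ antennas divide the optimal delay by exactly $N_0$: they are those with at least one crowded cache. The users of the other caches need not be separated by ZF in groups of $N_0$. Their signals can be packed across the antennas and recovered, by differentiation, in the time slots of the crowded cache.

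For $\cL_1<N_0\leq K$ we have bounded the penalty, and for dedicated caches we have found its order. Its exact value remains open in general, and we do not know whether \eqref{eq:converse} is always tight. It would also be of interest to know how much of the gain can be kept with short blocks and at moderate SNR.

\section{Appendix}\label{sec:appendix}

\subsection{Noise and Power in Lemma~\ref{lem:emulate}}\label{app:noise}

Fix $m$ and $\epsilon>0$. Split each subfile into $v\omega_m$ equal parts, and encode each part with a point-to-point code whose symbols have modulus at most $1$. The $s$-th symbols of these codewords serve as the polynomial coefficients in the $s$-th block. Each user can regenerate the codewords of the subfiles in its cache.

In the noiseless scheme, the coefficients wanted by user $k$ are determined by the coefficients of $q\tilde Y_k$ and by those that it has cached. All of these depend $\mathbb C$-linearly on the data, so the recovery can be done by a fixed $\mathbb C$-linear map. The only step of the decoder that depends on the channel realizations is the multiplication by the inverse interpolation matrices.

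Call a block \emph{good} if all its channel matrices and all its inverse interpolation matrices have norm at most $\beta$. Choose $\beta$ so that a block is good with probability at least $1-\epsilon$. The transmitter stays silent when $\|\Hm(\tau)\|>\beta$. Otherwise its signal is bounded by a constant, and it scales the signal by a fixed multiple of $\sqrt P$ that meets the power constraint.

In a good block, the linear decoder returns each desired symbol plus Gaussian noise of variance at most $C/P$, where $C$ does not depend on $P$. The user treats the other blocks as erasures. By adding noise and erasures, it can make the variance exactly $C/P$ and the erasure probability exactly $\epsilon$. Every codeword then sees the same memoryless channel, whose capacity is at least $(1-\epsilon)\log P-O(1)$. Hence the delay
\[
\frac{J\,\omega_{m+m_0}}{(1-\epsilon)\,v\binom\Lambda t\,\omega_m}
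\]
is achievable. Now let $\epsilon\to0$ and $m\to\infty$. \qed

\subsection{Proof of the Second Upper Bound in Theorem~\ref{thm:rest}}\label{app:rounds}

The bound $3N_0\cL_1\gamma$ is linear in $\gamma$, so by memory sharing we may assume that $t$ is an integer. If $\gamma\geq\frac12$, the bound follows from \eqref{eq:ach}. Assume that $\gamma<\frac12$.

Give each user of cache $r$ the weight $p_r$, so that the weights add up to $T_1(\Lc)$. By the union bound, $p_r\geq1-r\gamma$. Thus the users of caches $1,\dots,N_0$ have weight at least $1-N_0\gamma$.

Suppose that fewer than $N_0$ caches are occupied. Then $K<N_0\cL_1$. Plain ZF, with the users scheduled cyclically $N_0$ at a time, has delay at most $K/N_0$. Therefore $\Delta\leq K\gamma\leq N_0\cL_1\gamma$.

Otherwise, form $\cL_1$ rounds, where round $j$ contains the $j$-th user of each cache that has one. Call a round \emph{long} if it has at least $N_0$ users, and \emph{short} otherwise. Round $1$ is long, and the users of the short rounds belong to caches $1,\dots,N_0-1$.

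Split the users of the short rounds into groups of $N_0$ and a remainder $\cE$ with $|\cE|<N_0$. There are no more groups than short rounds. Serve each group by ZF, with delay at most $1$. Serve each long round by Lemma~\ref{lem:three}, attaching $\cE$ to round $1$ and no further users to the other rounds.

For each group, we charge the delay $1$ to its $N_0$ users. For each long round, we charge the first term of \eqref{eq:three} to the $N_0$ users of $\cS\cup\cE$. In both cases the weights of these users, divided by $N_0$, add up to at least $1-N_0\gamma$. The last term of \eqref{eq:three} is exactly the weight of the remaining users of the round, divided by $N_0$. The middle term is at most $N_0\gamma/(1-\gamma)\leq2N_0\gamma$.

So each group and each long round exceeds its share of $T_1(\Lc)/N_0$ by at most $3N_0\gamma$. There are at most $\cL_1$ groups and long rounds in total. \qed

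\subsection{Proofs of the Corollaries}\label{app:cor}

\paragraph*{Corollary~\ref{cor:most}}
Let each user choose a cache uniformly and independently. Since $K\geq\Lambda$, a given cache is crowded with probability
\[
\rho\geq\binom{\Lambda}{N_0}\Lambda^{-N_0}\Big(1-\frac1\Lambda\Big)^{\Lambda-N_0}\geq\frac{1}{eN_0^{N_0}}.
\]
The occupancy numbers of independently thrown balls are negatively associated~\cite{DR98}. In particular, the probability that all of them are below a threshold is at most the product of the individual probabilities. So no cache is crowded with probability at most $(1-\rho)^\Lambda\leq e^{-\rho\Lambda}$. In all other cases, \eqref{eq:ach} and \eqref{eq:converse} coincide. \qed

\paragraph*{Corollary~\ref{cor:dedicated}}
Here $T_1(\Lc)=K(1-\gamma)/(1+K\gamma)$ and $c(k)=k$. The cases $\gamma\in\{0,1\}$ follow from \eqref{eq:converse} and plain ZF, so let $0<\gamma<1$.

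Theorem~\ref{thm:rest} gives $\Delta\leq\min\{1-\gamma,3N_0\gamma\}$. If $N_0\gamma\leq1$, then $\gamma\leq\frac12$, and so $3N_0\gamma\leq6(1-\gamma)N_0\gamma$. This proves $\theta\leq6$.

For the lower bound, \eqref{eq:pr} gives $p_k\leq(1-\gamma)^k$, and $(1-\gamma)^{k-1}\leq1/(1+(k-1)\gamma)$. Thus, for $k\leq N_0$,
\[
p_1-p_k\geq(1-\gamma)\frac{(k-1)\gamma}{1+N_0\gamma}.
\]
Inserting this in \eqref{eq:rest} and using $N_0-1\geq N_0/2$, we obtain
\[
\Delta\geq(1-\gamma)\frac{(N_0-1)\gamma}{2(1+N_0\gamma)}\geq\frac18(1-\gamma)\min\{1,N_0\gamma\}.
\]
This proves $\theta\geq\frac18$. \qed

\end{document}
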